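# Instance-Optimal Anytime Error Exponents under Fixed-Confidence Optimality in ε-Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Jourdan, Degenne and Kaufmann gave an anytime sampling rule that is asymptotically optimal for fixed-confidence $\varepsilon_0$-best-arm identification when the best arm is unique. For a variant of that rule, they bounded the error probability at every time and every tolerance $\varepsilon$, with an exponent no better than that of uniform sampling.

We determine, up to a universal constant, the best exponent compatible with asymptotic optimality, for every Gaussian instance and every tolerance. One algorithm, Track-and-Knockout, attains all these exponents at once, and we prove that no asymptotically optimal anytime rule with consistent recommendations exceeds them. The gain over the earlier exponent can be of the order of the number of arms. The same algorithm has a finite-confidence bound with the optimal leading constant on every instance, including those with several best arms.

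## 1 Introduction

A sequential experiment is usually designed to certify a good option with few observations. It may nevertheless be interrupted, and the person reading its results may care about a different tolerance from the one used in the design. We ask how reliable the current answer can be if no asymptotic efficiency is given up on the original objective.

We consider $K\ge2$ arms with independent 1-sub-Gaussian rewards and means $\mu\in\mathbb R^K$. "Gaussian" always means Gaussian with unit variance. Let $\mu_\star=\max_i\mu_i$ and $\Delta_i=\mu_\star-\mu_i$. The set of $\varepsilon$-good arms is $\mathcal I_\varepsilon(\mu)=\{i:\Delta_i\le\varepsilon\}$. An *anytime* algorithm pulls arms indefinitely and recommends an arm $\hat\imath_n$ after $n$ pulls. It knows neither a horizon nor a confidence level.

**Performance criteria.** We fix a design tolerance $\varepsilon_0>0$ and evaluate the same sampling rule in two ways.

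- *Fixed confidence.* A stopping time $\tau_\delta$ with output $J_\delta$ is $(\varepsilon_0,\delta)$-PAC if $\mathbb P(\tau_\delta<\infty,\ J_\delta\notin\mathcal I_{\varepsilon_0}(\mu))\le\delta$ on all instances. Its cost is $\mathbb E[\tau_\delta]$.
- *Anytime error.* We bound $\mathbb P(\hat\imath_n\notin\mathcal I_\varepsilon(\mu))$ for all $n$ and all $\varepsilon\ge0$. This also controls the simple regret $\mathbb E[\Delta_{\hat\imath_n}]$.

**Notation.** Let $\Delta(\varepsilon)=\min\{\Delta_i:\Delta_i>\varepsilon\}$, with $\min\emptyset=\infty$. Set $\Delta_{\min}=\Delta(0)$, $\Delta_{\max}=\max_i\Delta_i$ and $\gamma_i=\Delta_i+\varepsilon_0$. We write $\|x\|_w^2=\sum_iw_ix_i^2$ and $h(u,v)=(1/u+1/v)^{-1}$, with $h=0$ if $uv=0$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

**Fixed-confidence identification.** Let $\Lambda_b=\{\lambda\in\mathbb R^K:\lambda_b=\max_i\lambda_i\}$. For $\lambda\in\Lambda_b$, define
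$$
T(\lambda)^{-1}=\max_{w\in\triangle_K}\min_{i\ne b}\tfrac12(\lambda_b-\lambda_i+\varepsilon_0)^2\,h(w_b,w_i),\tag{1}
$$
where $\triangle_K$ is the simplex. The maximizer is unique, and we denote it by $w^b(\lambda)$. The value does not depend on which best arm $b$ is used.

**Lemma 1** ([4]; see [1, Lemmas 1 and 9]). *On every Gaussian instance, $(\varepsilon_0,\delta)$-PAC algorithms satisfy $\liminf_{\delta\to0}\mathbb E[\tau_\delta]/\log(1/\delta)\ge T(\mu)$.*

An algorithm matching this bound is *asymptotically optimal*. Variants of Track-and-Stop [2, 3] achieve this, and Sticky Track-and-Stop [4] does so in the presence of ties. Poiani, Bernasconi and Celli [6] gave finite-confidence bounds for Track-and-Stop and its sticky version. Such bounds are also known for Top Two rules with a fixed leader proportion [7, 8].

Jourdan, Degenne and Kaufmann [1] introduced the Top Two rule EB-TC$_{\varepsilon_0}$. With the adaptive (IDS) proportions of [5], it is asymptotically optimal when the best arm is unique.

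**Anytime error bounds.** For $\varepsilon_0=0$, asymptotic optimality rules out exponentially small error on some instances [9, Appendix C]. A positive $\varepsilon_0$ changes the picture. Theorem 3 of [1] gives exponential decay for EB-TC$_{\varepsilon_0}$ at every tolerance, with a complexity that is at least
$$
H^{\rm U}_\varepsilon(\mu)=K\big(\varepsilon_0^{-1}+\Delta(\varepsilon)^{-1}\big)^2 .
$$
That theorem uses the fixed leader proportion $1/2$, so it does not cover the asymptotically optimal version of the rule. Its exponent also never improves on uniform sampling.

Sharper anytime bounds are available when fixed-confidence optimality is not required [11, 12]. The closest work is that of Komiyama, Jang and Honda [10]. Given a target allocation bounded away from zero, their Almost Tracking rule attains a constant fraction of the exponent in the one-shot game of [9]. Their result concerns exact identification of a unique best arm, and it does not provide fixed-confidence optimality. Limits of targeting rate-optimal allocations are also studied in ranking and selection [13].

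### 1.1 Contributions

We propose Track-and-Knockout (TaK$_{\varepsilon_0}$), whose only parameter is $\varepsilon_0$.

- **Fixed confidence.** We bound its expected sample complexity for every $\delta$, with leading term exactly $T(\mu)\log(1/\delta)$ and no assumption on ties (Theorem 1).
- **Anytime error.** At every tolerance $\varepsilon$, its error exponent is at least $c/H^\star_\varepsilon(\mu)$, for a complexity defined in (5) (Theorem 2). We have $H^\star_\varepsilon\le8H^{\rm U}_\varepsilon$, and $H^\star_\varepsilon$ can be smaller by a factor of order $K$ (Proposition 1).
- **Matching lower bound.** Every asymptotically optimal anytime rule with consistent recommendations has exponent at most $1/H^\star_\varepsilon(\mu)$, on every Gaussian instance and at every tolerance (Theorem 3).

The main difficulty comes from having several acceptable answers. Tracking ensures that most past leaders are good, but their votes may be split among many arms. We extract one good arm from them without losing any factor that depends on $K$.

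## 2 Anytime Track-and-Knockout sampling rule

### 2.1 Sampling and recommendation

The algorithm alternates between tracking phases and knockout tournaments. It retains all tracking samples. Tournament samples are used only in their own match.

**Tracking.** We use a continuous-clock version of cumulative tracking [2]. At clock value $s\ge0$, arm $i$ has a credit $W_i(s)$, with $W_i(0)=0$, and has received
$$N_i(s)=1+\lfloor W_i(s)\rfloor$$
tracking pulls. Let $\hat\mu_i(s)$ be their average.

Given a leader $B(s)$, let $\lambda(s)$ be the vector $\hat\mu(s)$ with the leader's coordinate raised to $\max_i\hat\mu_i(s)$. The credits grow at speed
$$W'(s)=w(s):=w^{B(s)}(\lambda(s)).$$
The speed is piecewise constant, so an implementation jumps from one event to the next. Pulls due at the same clock value are all made before any update. All processes are taken right-continuous.

**Leader.** Epoch $k\ge0$ is the clock interval $[L_k-K,\,2L_k-K)$, where $L_k=K2^k$. During this epoch, the leader is replaced only if it trails the best empirical mean by more than
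$$\kappa_k=128\sqrt{K\log(L_k)/L_k}.$$
As in [4], this persistence prevents oscillation between tied answers.

**Knockout.** At the end of an epoch of length $L$, let $\pi_i$ be the fraction of its clock time during which $i$ was the leader. By Kraft's inequality, there is a binary tree in which each arm with $\pi_i>0$ is a leaf of depth $d_i=\lceil\log_2(1/\pi_i)\rceil$. This is the tree of a Shannon code [18].

Arms move from the leaves to the root, which has depth $0$. A node with one child passes its arm upward. A node of depth $d$ with two children holds a match. Both arms are pulled
$$
m_d=\Big\lceil \tfrac L{30}\big(2^{-9d/8}+2^{-d/2}K^{-1/2}\big)\Big\rceil\tag{2}
$$
times, and the arm with the larger average advances. Tournaments with level-dependent match lengths are classical [14]. Here the seeding comes from the tracking history.

> **Algorithm TaK$_{\varepsilon_0}$.** Pull each arm once. Let the leader and the recommendation be an empirical best arm. For $k=0,1,\dots$:
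>
> 1. Run the clock through epoch $k$, pulling arm $i$ whenever $W_i$ reaches a positive integer. At the start of the epoch and after each pull, replace $B$ by an empirical best arm if $\max_i\hat\mu_i-\hat\mu_B>\kappa_k$.
> 2. Pause the clock and run the knockout.
> 3. Recommend its winner until the next knockout is completed.

**Lemma 2.** *The knockout of epoch $k$ uses at most $L_k+2K\le3L_k$ pulls. It uses none if the leader was constant during the epoch.*

### 2.2 Stopping rule for fixed confidence

We apply the usual generalized likelihood ratio test [2, 3] to the leader. At every update of the tracking state, we stop and output $B(s)$ if
$$
\Psi(s):=\min_{i\ne B}(\hat\mu_B-\hat\mu_i+\varepsilon_0)\sqrt{h(N_B,N_i)}\ \ge\ \sqrt{2\log(3Kt^4/\delta)},\qquad t=\sum_iN_i(s).\tag{3}
$$
The stopping time $\tau_\delta$ counts all pulls, including those of the tournaments.

**Lemma 3.** *The rule (3) is $(\varepsilon_0,\delta)$-PAC.*

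## 3 Guarantees at fixed confidence

**Theorem 1.** *For every instance and every $\delta\in(0,1)$, TaK$_{\varepsilon_0}$ with the stopping rule (3) satisfies*
$$
\sqrt{\mathbb E[\tau_\delta]}\le\sqrt{\alpha\,T(\mu)\log(1/\delta)}+C\sqrt{A\log\big(A\log(e/\delta)\big)}
$$
*for each of the two choices*
$$
(\alpha,A)=\big(1,\ K(1+\varepsilon_0^{-1}+\Delta_{\min}^{-1})^2\big)
\qquad\text{and}\qquad
(\alpha,A)=\big(4,\ K(1+\varepsilon_0^{-1})^2\big).
$$
*In particular, it is asymptotically optimal on every Gaussian instance.*

The first choice gives the exact leading constant. The second has a remainder that does not depend on the gaps.

**Comparison with earlier bounds.** Theorem 1 of [1] is asymptotic and requires a unique best arm. In Theorem 2 of [1], the coefficient of $\log(1/\delta)$ is at least $2|\mathcal I_{\tilde\varepsilon}(\mu)|\,T(\mu)$, where $\tilde\varepsilon\le\varepsilon_0$ is an analysis parameter. Our coefficients do not grow with the number of good arms.

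Optimality under ties is, by itself, already known [4]. Theorem 1 establishes it, with an explicit remainder, for a rule that also has the optimal error exponents of Section 4.

If $\varepsilon_0$ is replaced by another tolerance $\varepsilon$ in (3) only, the proof gives
$$\limsup_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\log(1/\delta)}\le T(\mu)\max_{i\ne i^\star}\Big(\frac{\Delta_i+\varepsilon_0}{\Delta_i+\varepsilon}\Big)^2,$$
where $i^\star$ is any best arm. This is the factor obtained in [1, Theorem 1].

**Main tool for the analysis.** Let $\bar X_{i,m}$ be the average of the first $m$ tracking rewards of arm $i$. Set
$$\xi_i(s)=\hat\mu_i(s)-\mu_i,\qquad Y_i(n)=\sum_{m\le n}(\bar X_{i,m}-\mu_i)^2 .$$
For $s\le n$, a change of variable gives
$$
\int_0^sw_i(u)\xi_i(u)^2\,du=\int_0^{W_i(s)}(\bar X_{i,1+\lfloor v\rfloor}-\mu_i)^2\,dv\le Y_i(n).\tag{4}
$$
The right side does not depend on the algorithm, and Hardy's inequality gives it an exponential tail. This yields accuracy relative to each gap, without forced exploration.

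**Lemma 4.** *Let $n>K$, $z\ge4\log n$ and $\theta(s)=16\varepsilon_0^{-1}\sqrt{Kz/s}$. There is an event $\mathcal E_{n,z}$ of probability at least $1-4Kne^{-z}$ on which the following holds. For all $0<s\le n-K$ with $\theta=\theta(s)\le1/2$, and with $k$ the epoch of $s$,*
$$
|\xi_i(s)|\le\theta\gamma_i\ \ \forall i,\qquad
\big|\max_i\hat\mu_i(s)-\mu_\star\big|\le\theta\varepsilon_0,\qquad
\kappa_k\le6\theta\varepsilon_0,\qquad
\Delta_{B(s)}\le16\theta\varepsilon_0 .
$$

## 4 Guarantees beyond fixed confidence

Suppose that the data imitate an instance $\lambda$ whose best arm $b$ is bad for $\mu$. An asymptotically optimal rule must then sample in proportions $w^b(\lambda)$. This suggests the complexity
$$
H^\star_\varepsilon(\mu)=\max_{b\notin\mathcal I_\varepsilon(\mu)}\frac{2}{\rho_b^2},
\qquad
\rho_b=\inf_{\lambda\in\Lambda_b}\|\lambda-\mu\|_{w^b(\lambda)} .\tag{5}
$$
Its inverse is the one-shot exponent of [9, 10], evaluated at the allocation (1) and extended to sets of good arms.

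**Theorem 2.** *For every instance, every $\varepsilon\in[0,\Delta_{\max})$ and every $n\ge16K$, TaK$_{\varepsilon_0}$ satisfies*
$$
\mathbb P\big(\hat\imath_n\notin\mathcal I_\varepsilon(\mu)\big)\le
\min\left\{n^K\exp\Big(-\frac{c\,n}{H^\star_\varepsilon(\mu)}\Big),\ \ n\exp\Big(-\frac{c\,n}{H^{\rm U}_\varepsilon(\mu)}\Big)\right\}.
$$

The second term recovers the guarantee of [1, Theorem 3], up to the constant and the polynomial prefactor, for an asymptotically optimal rule. The first term has the best possible exponent up to the constant $c$, as we now show.

Call an anytime algorithm *efficient* if it admits stopping and output rules that are $(\varepsilon_0,\delta)$-PAC on Gaussian instances and if, on every Gaussian instance $\lambda$ with a unique best arm $b$,
$$
\limsup_{\delta\to0}\frac{\mathbb E_\lambda[\tau_\delta]}{\log(1/\delta)}\le T(\lambda)
\qquad\text{and}\qquad
\mathbb P_\lambda(\hat\imath_n=b)\to1 .
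$$
Both TaK$_{\varepsilon_0}$ and EB-TC$_{\varepsilon_0}$ with IDS proportions are efficient.

**Theorem 3.** *For every efficient algorithm, every Gaussian instance $\mu$ and every $\varepsilon\in[0,\Delta_{\max})$,*
$$
\limsup_{n\to\infty}-\frac1n\log\mathbb P_\mu\big(\hat\imath_n\notin\mathcal I_\varepsilon(\mu)\big)\le\frac1{H^\star_\varepsilon(\mu)} .
$$

Thus even an efficient algorithm designed for one particular pair $(\mu,\varepsilon)$ beats the exponent of TaK$_{\varepsilon_0}$ by at most a universal factor.

**Explicit complexities.** The quantity (5) can be evaluated on natural classes of instances.

**Proposition 1.**

1. *For all $\mu$ and $\varepsilon<\Delta_{\max}$, we have $H^\star_\varepsilon(\mu)\le8H^{\rm U}_\varepsilon(\mu)$.*
2. *Suppose that $\mu_1>\mu_2\ge\dots\ge\mu_K$ and $\Delta_{\min}\le\varepsilon_0$. With $\sigma_k=\sum_{i>k}(\mu_k-\mu_i+\varepsilon_0)^{-2}$,*
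$$H^\star_0(\mu)\asymp\frac{\varepsilon_0^2}{\Delta_{\min}^2}\,\sigma_1+\max_{k}\frac{\sigma_k}{k}.$$
3. *Suppose that $m<K$ arms are best and all others have the same gap $\Delta\le\varepsilon_0$. Then*
$$H^\star_0(\mu)\asymp\frac{K}{\Delta^2\min\{m,\sqrt K\}} .$$

For $\mu_i=-i\varepsilon_0$, item 2 gives $H^\star_0\asymp\varepsilon_0^{-2}$, whereas $H_0^{\rm U}=4K\varepsilon_0^{-2}$. Theorem 2 then improves the exponent proved in [1] by a factor of order $K$. It does so as soon as $n/\log n\ge CK\varepsilon_0^{-2}$.

The proposition also measures the price of efficiency. For $\mu=(0,-\varepsilon_0,-\sqrt K\varepsilon_0,\dots,-\sqrt K\varepsilon_0)$, we get $H^\star_0\asymp K\varepsilon_0^{-2}$, although $\sum_{i>1}\Delta_i^{-2}\le2\varepsilon_0^{-2}$.

In item 3, Sequential Halving gains a factor $m$ from the multiple best arms, up to logarithms [11]. The bound of [1] shows no such gain. For efficient algorithms, the best possible gain is of order $\min\{m,\sqrt K\}$.

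**Simple regret.** The simple regret lies between $\Delta_{\min}$ and $\Delta_{\max}$ times $\mathbb P(\hat\imath_n\notin\mathcal I_0(\mu))$. Theorems 2 and 3 therefore give the following.

**Corollary 1.** *If $\Delta_{\max}>0$ and $n\ge16K$, then TaK$_{\varepsilon_0}$ satisfies $\mathbb E[\Delta_{\hat\imath_n}]\le\Delta_{\max}n^Ke^{-cn/H^\star_0(\mu)}$. On Gaussian instances, every efficient algorithm satisfies $\mathbb E[\Delta_{\hat\imath_n}]\ge e^{-n/H^\star_0(\mu)-o(n)}$.*

**Main tools for the error bound.** Inequality (4) shows that $\rho_i$ is small for most past leaders $i$. The next lemma transfers this property to an arm $a$ with a lower mean. The loss in mean is discounted when many arms lie in between.

**Lemma 5.** *Let $\mu_a\le\mu_b\le\mu_i$ and $j=|\{k:\mu_b\le\mu_k\le\mu_i\}|$. Then*
$$\rho_a\le5\rho_b+2j^{-1/8}(\mu_i-\mu_a).$$

For a match $v$ at depth $d(v)$, write the error on the difference of the two means as $Z_v\sqrt{2/m_{d(v)}}$. Let $V=\sum_vZ_v^2$.

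**Lemma 6.** *Let $a$ be the winner of the knockout of an epoch of length $L$. There are numbers $U_i\ge0$ with $\sum_i\pi_iU_i\le2V$ such that, whenever $\pi_i>0$,*
$$\mu_i-\mu_a\le\sqrt{780\,U_i\,\pi_i^{-1/8}/L}.$$

The tournament loses more when $\pi$ is spread over many arms. In that case the discount of Lemma 5 is large as well, and the two effects cancel.

## 5 Perspectives

Asymptotic optimality at fixed confidence limits the error exponent on each instance and at each tolerance. One algorithm reaches all these limits up to a universal factor. Our constant $c$ is very small and has not been optimized, and we make no claim about empirical performance. We do not know whether the exponents $1/H^\star_\varepsilon(\mu)$ can all be attained exactly, or whether the prefactor $n^K$ can be substantially reduced.

TaK$_{\varepsilon_0}$ computes the allocation (1) at each update, which amounts to solving a scalar equation [2]. Whether a Top Two rule can offer the same guarantees remains open. Extending the matching bounds beyond Gaussian rewards would require a replacement for the quadratic structure used in (4).

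## References

1. M. Jourdan, R. Degenne, E. Kaufmann. An ε-best-arm identification algorithm for fixed-confidence and beyond. NeurIPS, 2023. arXiv:2305.16041.
2. A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.
3. A. Garivier, E. Kaufmann. Nonasymptotic sequential tests for overlapping hypotheses applied to near-optimal arm identification in bandit models. *Sequential Analysis*, 2021.
4. R. Degenne, W. Koolen. Pure exploration with multiple correct answers. NeurIPS, 2019.
5. W. You, C. Qin, Z. Wang, S. Yang. Information-directed selection for top-two algorithms. COLT, 2023.
6. R. Poiani, M. Bernasconi, A. Celli. Non-asymptotic analysis of (Sticky) Track-and-Stop. arXiv:2505.22475.
7. M. Jourdan, R. Degenne. Non-asymptotic analysis of a UCB-based Top Two algorithm. NeurIPS, 2023.
8. N. Nguyen, T. Q. Dam. Sharp non-asymptotic analysis of the penalized challenger in β-EB-TCI for Bernoulli bandits. arXiv:2610.01951.
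9. J. Komiyama, T. Tsuchiya, J. Honda. Minimax optimal algorithms for fixed-budget best arm identification. NeurIPS, 2022.
10. J. Komiyama, K. Jang, J. Honda. Rate-optimal design for anytime best arm identification. arXiv:2510.23199.
11. Y. Zhao, C. Stephens, C. Szepesvári, K.-S. Jun. Revisiting simple regret: fast rates for returning a good arm. ICML, 2023.
12. K. Balagopalan et al. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972.
13. Z. Li, Y. Wan. Large deviations in ranking and selection: limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669.
14. U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.
15. G. Hardy, J. Littlewood, G. Pólya. *Inequalities*. Cambridge University Press, 1952.
16. D. Hsu, S. Kakade, T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 2012.
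17. E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
18. T. Cover, J. Thomas. *Elements of Information Theory*. Wiley, 2006.

## A Outline

- Appendix B studies the optimal allocations and proves Lemma 5 and Proposition 1.
- Appendix C proves Lemma 4 and Theorem 1.
- Appendix D proves Lemmas 2 and 6 and Theorem 2.
- Appendix E proves Theorem 3.
- Appendix F contains the concentration results and the proof of Lemma 3.

Throughout, the tracking rewards of each arm are drawn in advance as an i.i.d. sequence. Tournaments use independent fresh rewards.

## B Characteristic times and complexities

For $\lambda\in\Lambda_b$, write $w=w^b(\lambda)$, $T=T(\lambda)$, $g_i=\lambda_b-\lambda_i+\varepsilon_0\ge\varepsilon_0$ and $S=\sum_{i\ne b}g_i^{-2}$. We use the known optimality conditions [1, Lemmas 6, 8 and 9]: the maximizer in (1) is unique and positive, and
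$$
g_i^2\,h(w_b,w_i)=2/T\quad(i\ne b),\qquad w_b^2=\sum_{i\ne b}w_i^2 .\tag{6}
$$
Uniqueness implies that $w^b$ is continuous on $\Lambda_b$ and equivariant under permutations of the arms. By (1), $T$ is a symmetric function of $(g_i)_{i\ne b}$, nonincreasing in each argument and homogeneous of degree $-2$.

**Lemma 7.** *We have $2S\le T\le8S$ and, for $i\ne b$,*
$$
\frac1{4S}\le\frac2T\le w_ig_i^2\le\frac4T\le\frac2S,\qquad
w_i\le w_b,\qquad
\frac1{2\sqrt K}\le w_b\le\min\Big\{\frac12,\sqrt{\frac2{S\varepsilon_0^2}}\Big\}.
$$

*Proof.* The second identity in (6) gives $w_i\le w_b$ and $(1-w_b)/\sqrt K\le w_b\le1-w_b$. Hence $w_i/2\le h(w_b,w_i)\le w_i$, and the first identity gives $2/T\le w_ig_i^2\le4/T$.

Summing the resulting bounds on $w_i$, and using $1/2\le1-w_b\le1$, gives $2S\le T\le8S$. Finally, $w_b^2\le\max_{i\ne b}w_i\le2/(S\varepsilon_0^2)$. ∎

We will use the following consequence twice. If $\lambda_i\to-\infty$ while $\lambda_b$ stays fixed and $S\ge S_0>0$, then $|\lambda_i-\mu_i|/g_i\to1$, so
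$$\limsup\, w_i(\lambda_i-\mu_i)^2\le2/S_0 .\tag{7}$$

### B.1 Proof of Lemma 5

Fix $\lambda\in\Lambda_b$, and put $x=\|\lambda-\mu\|_w$ and $D=\mu_i-\mu_a$. It suffices to prove $\rho_a\le5x+2j^{-1/8}D$.

**Case 1: $w_b\le2j^{-1/4}$.** If $a=b$, then $\rho_a\le x$. Otherwise let $\varphi$ exchange coordinates $a$ and $b$. Then $\varphi\lambda\in\Lambda_a$ has allocation $\varphi w$, and
$$
\rho_a\le\|\lambda-\varphi\mu\|_w\le x+\sqrt{w_a+w_b}\,(\mu_b-\mu_a)\le x+2j^{-1/8}D .
$$

**Case 2: $w_b>2j^{-1/4}$.** Lemma 7 gives $j>256$ and $M:=S\varepsilon_0^2\le\sqrt j/2$. Let $R=\{k\ne b:\mu_k\ge\mu_b\}$ and $r=|R|$. Then $r\ge j-1\ge8\sqrt j\ge16M$.

For $k\in R$, we have $g_k\le|\lambda_b-\mu_b|+|\lambda_k-\mu_k|+\varepsilon_0$ and $w_kg_k^2\ge\varepsilon_0^2/(4M)$. Minkowski's inequality over $R$ yields
$$
\varepsilon_0\sqrt{r/(4M)}\le x/\sqrt{w_b}+x+\varepsilon_0 .
$$
The last term is at most half of the left side. Also $w_b^{-1/2}+1\le(2^{-1/2}+2^{-1})j^{1/8}$. Therefore
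$$
r\varepsilon_0^2\le16Mx^2(w_b^{-1/2}+1)^2\le12j^{3/4}x^2.\tag{8}
$$

Cover $[\mu_b,\mu_i]$ by $q=\lfloor j^{1/4}\rfloor$ closed subintervals of length $(\mu_i-\mu_b)/q$. One of them contains the means of at least $j^{3/4}$ arms. Let $y$ be its right endpoint, and let $F$ be the set of those arms with $a$ removed. Then $|F|\ge\frac{63}{64}j^{3/4}$.

Define $\lambda'\in\Lambda_a$ as follows:

- arms in $F\cup\{a\}$ are placed at $y$;
- arms with $\mu_k>y$, all of which belong to $R$, are sent to $-\infty$;
- all other arms keep their true mean.

For this instance, $S'\ge|F|/\varepsilon_0^2$. By (7), (8) and the bound on the leader's weight in Lemma 7,
$$
\rho_a^2\le\frac{2r\varepsilon_0^2}{|F|}+\frac{D^2}{q^2}+D^2\sqrt{\frac2{|F|}}\le25x^2+2j^{-1/4}D^2 .
$$
The last step uses $q\ge j^{1/4}/2$ and $j>256$. Taking square roots concludes the proof. ∎

### B.2 Proof of Proposition 1

For $\lambda\in\Lambda_b$, we again write $x=\|\lambda-\mu\|_w$.

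**Item 1.** Let arm $1$ be best and let $\Delta_b>0$. Since $g_1\ge\varepsilon_0$, the Cauchy–Schwarz inequality and (6) give
$$
g_1\min\{1,\Delta_b/\varepsilon_0\}\le\Delta_b+g_1-\varepsilon_0=(\mu_1-\lambda_1)+(\lambda_b-\mu_b)\le\frac{x}{\sqrt{h(w_b,w_1)}}\le2xg_1\sqrt S .
$$
Thus
$$x^2\ge\min\{1,\Delta_b/\varepsilon_0\}^2/(4S).\tag{9}$$
The claim follows from $S\le K/\varepsilon_0^2$.

**Item 2.** Denote the claimed expression by $\mathcal H$, and note that $\mathcal H\ge\sigma_1\ge1/(4\varepsilon_0^2)$.

For $2\le k<K$, sending arms $1,\dots,k-1$ to $-\infty$ gives $\rho_k^2\le2(k-1)/\sigma_k$ by (7). Lowering arm $1$ to $\mu_2$ gives an instance in $\Lambda_2$ with $S=\varepsilon_0^{-2}+\sigma_2\ge\sigma_1$. Hence $\rho_2^2\le2\Delta_{\min}^2/(\varepsilon_0^2\sigma_1)$. Together these bounds give $H^\star_0\ge\mathcal H/2$.

Conversely, take $b\ne1$ and $\lambda\in\Lambda_b$. We show that $x^2\ge c/\mathcal H$. This is clear if $x^2\ge\varepsilon_0^2/32$, so assume the opposite.

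Call $i\ne b$ *accurate* if $|\lambda_i-\mu_i|\le g_i/2$, and let $p$ be the number of arms $i\neq b$ that are not. Lemma 7 gives $p\le16Sx^2$. The inaccurate arms therefore contribute at most $p/\varepsilon_0^2\le S/2$ to $S$.

Let $k$ be the smallest accurate index. Accuracy gives $\mu_k\le\lambda_b+\varepsilon_0/2$. Every accurate $i$ thus satisfies $\mu_k-\mu_i+\varepsilon_0\le3g_i/2+\varepsilon_0/2\le2g_i$. It follows that
$$S\le8(\varepsilon_0^{-2}+\sigma_k)\le40k\mathcal H.$$

If $p\ge1$, then $k\le p+2\le48Sx^2$, so $x^2\ge1/(1920\mathcal H)$. If $p=0$, then $k=1$ and $S\le40\sigma_1$, so (9) gives $x^2\ge1/(160\mathcal H)$.

**Item 3.** Let $b$ be a suboptimal arm. Lowering all best arms to $\mu_b$ gives $\rho_b^2\le m\Delta^2/(K-1)$, by symmetry of the weights. Raising $b$ to $\mu_\star$ gives $S\ge(K-1)/(4\varepsilon_0^2)$, and hence $\rho_b^2\le\Delta^2\sqrt{8/(K-1)}$.

Conversely, let $\lambda\in\Lambda_b$. If $\lambda_b\ge\mu_b+\Delta/2$, then $x^2\ge\Delta^2/(8\sqrt K)$. Otherwise every best arm $i$ satisfies
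$$\mu_i-\lambda_i\ge\Delta/2+g_i-\varepsilon_0\ge g_i\Delta/(2\varepsilon_0),$$
so $x^2\ge m\Delta^2/(16S\varepsilon_0^2)\ge m\Delta^2/(16K)$. ∎

## C Analysis of the sample complexity

In this appendix, $g_i(s)=\max_j\hat\mu_j(s)-\hat\mu_i(s)+\varepsilon_0$. For $i\ne B(s)$, these are the gaps that define $w(s)$.

### C.1 Proof of Lemma 4

Define
$$
\mathcal E_{n,z}=\Big\{\forall i:\ Y_i(n)\le16z\ \text{ and }\ \max_{m\le n}m(\bar X_{i,m}-\mu_i)^2\le2z\Big\}.
$$
By Lemma 9 and the sub-Gaussian tail bound, its complement has probability at most $K(en)^{1/8}e^{-z}+2Kne^{-z}\le4Kne^{-z}$. We work on this event.

Call a clock value *inflated* if the arms with $\hat\mu_j>\mu_\star+\varepsilon_0$ have total weight above $1/4$. At such a value, $\|\xi\|_w^2\ge\varepsilon_0^2/4$. By (4), the inflated values in $[0,n]$ have measure at most $64Kz/\varepsilon_0^2$.

At any other value, since $w_B\le1/2$, some $j\ne B$ has $w_j\ge1/(4K)$ and $\hat\mu_j\le\mu_\star+\varepsilon_0$. For $i\ne B$, Lemma 7 gives $w_ig_i^2\ge w_jg_j^2/2$. Moreover,
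$$
\frac{g_i}{g_j}\le1+\frac{(\hat\mu_j-\hat\mu_i)_+}{\varepsilon_0}\le\frac{2\gamma_i+|\xi_i|}{\varepsilon_0}.
$$
Hence $w_i(8\gamma_i^2+2\xi_i^2)\ge\varepsilon_0^2/(8K)$. This also holds for $i=B$, because $w_B\ge w_j$. Integrating and using (4), we obtain
$$
8\gamma_i^2W_i(s)+32z\ge\frac{\varepsilon_0^2s}{8K}-8z .
$$

The condition $\theta\le1/2$ means that $s\ge1024Kz/\varepsilon_0^2$. It follows that $\gamma_i^2W_i(s)\ge\varepsilon_0^2s/(128K)$, and so
$$\xi_i(s)^2\le2z/W_i(s)\le\theta^2\gamma_i^2.$$
This is the first claim. It implies $\hat\mu_i\le\mu_\star-(1-\theta)\Delta_i+\theta\varepsilon_0$ for all $i$, and $\hat\mu_i\ge\mu_\star-\theta\varepsilon_0$ for best arms. The second claim follows.

Since $s/2<L_k\le s+K\le n$, we have $\kappa_k\le128\sqrt{2K\log(n)/s}\le6\theta\varepsilon_0$. Finally, the leader rule gives $(1-\theta)\Delta_B\le2\theta\varepsilon_0+\kappa_k\le8\theta\varepsilon_0$. ∎

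### C.2 Proof of Theorem 1

Write $T=T(\mu)$, and note that $T\le8A$. Fix one of the two pairs $(\alpha,A)$. Let $n\ge2$ satisfy
$$
\sqrt n\ge\sqrt{\alpha T\log(1/\delta)}+C_0\sqrt{A\log n},\tag{10}
$$
where $C_0$ is a sufficiently large universal constant. Put $r_n=\sqrt{nA\log n}$. Then
$$n\ge\alpha T\log(1/\delta)+C_0r_n,\qquad A\log n\le r_n,\qquad n\ge4K.$$

Take $z=4\log n$, so that $\mathbb P(\mathcal E_{n,z}^c)\le n^{-2}$. We show that $\tau_\delta\le n$ on $\mathcal E_{n,z}$. For $s\le n$, we will use
$$\int_0^s\theta(u)\,du=2s\theta(s),\qquad s\theta(s)\le32r_n,\qquad T\log(3Kn^4)\le Cr_n.$$

**Empirical gaps.** Let $u\le n-K$ with $\theta=\theta(u)<1/16$. Lemma 4 gives
$$
|g_i(u)-\gamma_i|\le2\theta\gamma_i,\qquad
\hat\mu_B-\hat\mu_i+\varepsilon_0\ge(1-8\theta)\gamma_i,\qquad
T(\lambda(u))\le\frac{T}{(1-16\theta)^{2}}.\tag{11}
$$
For the last inequality, fix a best arm $i^\star$ and compare $(g_i)_{i\ne B}$ with $(\gamma_i)_{i\ne i^\star}$ term by term. If $B\ne i^\star$, pair $g_{i^\star}$ with $\gamma_B$, using $g_{i^\star}\ge\varepsilon_0\ge(1-16\theta)\gamma_B$.

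The function $h$ is nondecreasing, concave and positively homogeneous. Since $N_i\ge W_i$,
$$
h(N_b(s),N_i(s))\ge\int_0^sh(w_b(u),w_i(u))\,du.\tag{12}
$$

**The case $\alpha=4$.** Let $s=n/2-2K\log n$. For large $C_0$, we have $s\ge n/4$ and $\theta(s)<1/152$. By Lemma 2, the number of pulls made by clock value $s$ is at most $2s+K+2K\log_2n\le n$.

Let $b=B(s)$ and $i\ne b$. Consider $u\le s$ with $\theta(u)\le1/68$. At most one of $b,i$ is the leader at $u$, and the leader has the largest weight. By Lemma 7, both $w_b(u)$ and $w_i(u)$ are at least
$$\frac{2}{T(\lambda(u))\max\{g_b(u),g_i(u)\}^2}.$$
Furthermore, $\gamma_b\le(1+16\theta(s))\varepsilon_0\le(1+16\theta(u))\gamma_i$. Thus (11) gives
$$
h(w_b(u),w_i(u))\ge\frac{1-68\theta(u)}{T\gamma_i^2}.
$$
This inequality is trivial when $\theta(u)>1/68$. By (11) and (12), $\Psi(s)$ is positive and
$$
\frac{\Psi(s)^2}2\ge\frac{s-152s\theta(s)}{2T}\ge\frac{n-Cr_n}{4T}\ge\log(3Kn^4/\delta).
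$$
Hence $\tau_\delta\le n$.

**The case $\alpha=1$.** Let $s_0=C_1A\log n+2\sqrt n$. The universal constant $C_1$ is chosen, before $C_0$, so that
$$s_0\ge K,\qquad\theta(s_0)\le1/2,\qquad16\theta(s_0)\varepsilon_0<\Delta_{\min}.$$
By Lemma 4, $b=B(s_0)$ is a best arm.

For $u\in[s_0,n-K]$ in epoch $k$, we have $\sqrt n\le L_k\le2u$. Therefore
$$\kappa_k\ge64\sqrt{K\log(n)/u}=2\theta(u)\varepsilon_0\ge\max_i\hat\mu_i(u)-\hat\mu_b(u).$$
The leader thus remains $b$ throughout this interval.

Let $s=n-13s_0$. For large $C_0$, we have $s\ge\max\{s_0,n/2\}$ and $\theta(s)<1/88$. Among the epochs completed by $s$, only those starting before $s_0$ can have a nonempty knockout. They satisfy $L_k\le2s_0$, so their knockouts use at most $12s_0$ pulls in total. At most $s+K+12s_0\le n$ pulls are therefore made by clock value $s$.

For $u\in[s_0,s]$ and $i\ne b$, equations (6) and (11) give
$$h(w_b(u),w_i(u))\ge\frac{2(1-36\theta(u))}{T\gamma_i^2},$$
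which is again trivial when the right side is negative. By (11) and (12), $\Psi(s)$ is positive and
$$
\frac{\Psi(s)^2}2\ge\frac{s-s_0-88s\theta(s)}{T}\ge\frac{n-Cr_n}{T}\ge\log(3Kn^4/\delta).
$$
Hence $\tau_\delta\le n$ in this case too.

**Conclusion.** Let $n_\delta$ be the largest integer violating (10). Summing the tail probabilities gives $\mathbb E[\tau_\delta]\le n_\delta+2$.

Since $n_\delta\le CA(\log(1/\delta)+\log n_\delta)$, we have $\log n_\delta\le C\log(A\log(e/\delta))$. Substituting this into the negation of (10) proves the theorem.

For a stopping tolerance $\varepsilon\ne\varepsilon_0$, the second inequality in (11) becomes $\hat\mu_b-\hat\mu_i+\varepsilon\ge\Delta_i+\varepsilon-8\theta\gamma_i$. The argument for $\alpha=1$ then gives the asymptotic bound stated after Theorem 1, whenever that bound is finite. ∎

## D Probability of error

### D.1 Proof of Lemma 2

There are fewer than $K$ matches, and at most $2^d$ of them have depth $d$. Hence
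$$\sum_v2^{-9d(v)/8}\le(1-2^{-1/8})^{-1}<12.1.$$
The $l$-th shallowest match satisfies $2^{d+1}>l$, so
$$\sum_v2^{-d(v)/2}\le\sum_{l\le K}\sqrt{2/l}<2.9\sqrt K.$$
By (2), $2\sum_vm_{d(v)}\le2K+L$. If the leader is constant, the tree is a single leaf and no match is played. ∎

### D.2 Proof of Lemma 6

The mean of the winner of match $v$ is at least the larger of the two means minus $|Z_v|\sqrt{2/m_{d(v)}}$. Let $\mathcal P_i$ be the set of matches on the path from leaf $i$ to the root. Their depths are distinct and smaller than $\log_2(1/\pi_i)$. Summing along the path gives
$$
\mu_i-\mu_a\le\sum_{v\in\mathcal P_i}|Z_v|\sqrt{2/m_{d(v)}}.\tag{13}
$$

Set $U_i=\sum_{v\in\mathcal P_i}2^{d(v)}Z_v^2$. By Cauchy–Schwarz and the first term in (2), the square of the right side of (13) is at most
$$
U_i\sum_{v\in\mathcal P_i}\frac{60\cdot2^{d(v)/8}}L\le\frac{780\,U_i\,\pi_i^{-1/8}}L .
$$
Since $\pi_i\le2\cdot2^{-d_i}$, Kraft's inequality shows that the leaves below $v$ have total $\pi$-mass at most $2\cdot2^{-d(v)}$. Exchanging the sums gives $\sum_i\pi_iU_i\le2V$. ∎

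### D.3 Proof of Theorem 2

We first fix an epoch $k\ge1$. Write $L=L_k$ and $\kappa=\kappa_k$, and let $a$ be the winner of its knockout.

**Most leaders have small $\rho_i$.** We have $\lambda(s)\in\Lambda_{B(s)}$, and $\lambda(s)$ differs from $\hat\mu(s)$ only in the leader's coordinate, by at most $\kappa$. Since $w_B\le1/2$,
$$\rho_{B(s)}^2\le2\|\xi(s)\|_{w(s)}^2+\kappa^2.$$
Let $Y=\sum_iY_i(2L)$. Integrating over the epoch and using (4) yields
$$
x^2:=4\sum_i\pi_i\rho_i^2\le8Y/L+4\kappa^2.\tag{14}
$$
By Markov's inequality, the set $\mathcal G=\{i:\pi_i>0,\ \rho_i\le x\}$ has $\pi$-mass at least $3/4$.

**Choice of a reference leaf.** Let $b$ be an arm of smallest mean in $\mathcal G$. For $i\in\mathcal G$, let $j_i=|\{l:\mu_b\le\mu_l\le\mu_i\}|$.

When $\mathcal G$ is sorted by increasing mean, its $l$-th arm has $j_i\ge l$. The arms of $\mathcal G$ with $\pi_i<1/(8j_i^2)$ thus have mass at most $\sum_{l\ge1}1/(8l^2)<1/4$. By Lemma 6, the arms with $U_i>8V$ have mass at most $1/4$.

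Consequently, some $i\in\mathcal G$ satisfies both $\pi_i\ge1/(8j_i^2)$ and $U_i\le8V$. For this arm, Lemma 6 gives
$$
\mu_i-\mu_a\le90\,j_i^{1/8}\sqrt{V/L}.\tag{15}
$$

**The bound with $H^\star_\varepsilon$.** Suppose that $a\notin\mathcal I_\varepsilon(\mu)$.

- If $\mu_b\le\mu_a$, then $b\notin\mathcal I_\varepsilon(\mu)$, and $\rho_b\le x$.
- If $\mu_a<\mu_b$, then Lemma 5 and (15) give $\rho_a\le5x+180\sqrt{V/L}$.

In both cases $\sqrt{2/H^\star_\varepsilon}\le5x+180\sqrt{V/L}$. By (14) and the definition of $\kappa$, an error therefore implies
$$L/H^\star_\varepsilon\le C\,(Y+V+K\log L).$$

The variables $Y_i(2L)$ are independent. Lemma 9 and Cauchy–Schwarz give $\mathbb E[e^{Y/32+V/8}]\le(2eL)^{K/16}2^{K/4}$. Markov's inequality then yields
$$
\mathbb P(a\notin\mathcal I_\varepsilon(\mu))\le L^{CK}\exp(-cL/H^\star_\varepsilon).\tag{16}
$$

**The bound with $H^{\rm U}_\varepsilon$.** Let $z=L/(500^2H^{\rm U}_\varepsilon)$, so that
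$$\eta:=\sqrt{Kz/L}\le\min\{\varepsilon_0,\Delta(\varepsilon)\}/500.$$
We claim that
$$\mathbb P(a\notin\mathcal I_\varepsilon(\mu))\le(2L)^4e^{-z}.\tag{17}$$
We may assume $z\ge4\log(2L)$, since the claim is trivial otherwise. With probability at least $1-(8KL+2K)e^{-z}$, the event $\mathcal E_{2L,z}$ holds and every match has $|Z_v|\le\sqrt{2z}$. We work on this event.

Throughout the epoch, $L/2\le s<2L-K$. Thus $\theta(s)\le16\sqrt2\,\eta/\varepsilon_0\le1/2$, and Lemma 4 shows that every leader has gap at most $363\eta$.

Choose a leaf $i$ with $\pi_i\ge1/K$. By (13) and the second term in (2),
$$
\mu_i-\mu_a\le\sqrt{120z\sqrt K/L}\sum_{0\le d<\log_2K}2^{d/4}\le69\eta .
$$
Hence $\Delta_a\le432\eta<\Delta(\varepsilon)$, so $a$ is $\varepsilon$-good. This proves (17).

**From epochs to deterministic times.** By Lemma 2, the knockout of epoch $k$ is completed after at least $L_k$ and at most $8L_k$ pulls in total. For $n\ge16K$, the recommendation $\hat\imath_n$ is therefore the winner of an epoch with $n/16<L_k\le n$. There are at most four such epochs, and all have $k\ge1$.

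A union bound over (16), and separately over (17), gives the two claimed bounds with prefactors $n^{CK}$ and $n^C$. Every probability $p$ satisfies $p\le p^{1/C}$ for $C\ge1$. Decreasing $c$ thus gives the stated prefactors. ∎

## E Lower bound on the probability of error

We first show that optimality at the stopping times forces the allocation at deterministic times. Let $M_n$ be the vector of pull counts after $n$ pulls.

**Lemma 8.** *For an efficient algorithm and a Gaussian instance $\lambda$ with unique best arm $b$, we have $\mathbb E_\lambda[M_n]/n\to w^b(\lambda)$.*

*Proof.* Let $T=T(\lambda)$ and $\delta_n=e^{-n/T}$. Write $\tau=\tau_{\delta_n}$ and $P_n=M_\tau/n$. Efficiency gives $\limsup_n\mathbb E_\lambda\|P_n\|_1\le1$. The sequence $(P_n,J_{\delta_n})$ is therefore tight. Let $(P,J)$ be a subsequential limit in distribution. Fatou's lemma gives $\mathbb E\|P\|_1\le1$.

Fix an arm $j$ and an instance $\lambda'$ with $j\notin\mathcal I_{\varepsilon_0}(\lambda')$. The log-likelihood ratio $\ell$ of $\lambda$ against $\lambda'$ at time $\tau$ equals $\frac n2\|\lambda-\lambda'\|_{P_n}^2$ plus a stopped martingale. This martingale has second moment at most $\|\lambda-\lambda'\|_\infty^2\mathbb E_\lambda[\tau]=O(n)$.

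For $\eta>0$, a change of measure and the PAC property give
$$
\mathbb P_\lambda\big(J_{\delta_n}=j,\ \ell\le(1-\eta)n/T\big)\le e^{(1-\eta)n/T}\delta_n\to0 .
$$
By the portmanteau theorem, $\frac12\|\lambda-\lambda'\|_P^2\ge1/T$ almost surely on $\{J=j\}$. Taking the infimum over a countable dense set of such $\lambda'$, we obtain almost surely
$$
\min_{i\ne J}\tfrac12(\lambda_J-\lambda_i+\varepsilon_0)_+^2\,h(P_J,P_i)\ge1/T.\tag{18}
$$

If $J=b$, then (1) and (18) imply $\|P\|_1\ge1$, with equality only for $P=w^b(\lambda)$.

If $J\ne b$, exchange coordinates $J$ and $b$ of $P$. Since $\lambda_b>\lambda_J$, each term of the objective in (1) at the exchanged vector strictly exceeds the corresponding term in (18). Hence $\|P\|_1>1$.

As $\mathbb E\|P\|_1\le1$, it follows that $P=w^b(\lambda)$ almost surely. Thus $P_n\to w^b(\lambda)$ and $\tau/n\to1$ in probability.

The sampling rule does not depend on $\delta$, so $M_n$ and $M_\tau$ are counts along the same run, and $\|M_n-M_\tau\|_1=|n-\tau|$. Therefore $M_n/n\to w^b(\lambda)$ in probability, and in mean by bounded convergence. ∎

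*Proof of Theorem 3.* The remaining step is the change of measure used in [9]. Let $b\notin\mathcal I_\varepsilon(\mu)$, and let $\lambda$ have $b$ as its unique best arm. The data-processing inequality [17, Lemma 1] gives
$$
\frac12\sum_i\mathbb E_\lambda[M_{n,i}](\lambda_i-\mu_i)^2\ge\mathbb P_\lambda(\hat\imath_n=b)\log\frac1{\mathbb P_\mu(\hat\imath_n=b)}-\log2 .
$$
Divide by $n$, and use Lemma 8 together with $\mathbb P_\lambda(\hat\imath_n=b)\to1$. The limit superior in Theorem 3 is then at most $\frac12\|\lambda-\mu\|^2_{w^b(\lambda)}$.

Such instances $\lambda$ are dense in $\Lambda_b$, and $w^b$ is continuous. Taking the infimum over $\lambda$, and then over $b$, concludes the proof. ∎

## F Concentration results

**Lemma 9.** *For every arm $i$ and every $n\ge1$, we have $\mathbb E[e^{Y_i(n)/16}]\le(en)^{1/8}$. For every knockout, $\mathbb E[e^{V/4}]\le2^{K/2}$.*

*Proof.* Let $\zeta\in\mathbb R^n$ be the vector of the first $n$ centered tracking rewards of arm $i$. Let $Q$ be the matrix of running averages, so that $Y_i(n)=\|Q\zeta\|^2$.

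Hardy's inequality [15, Theorem 326] states that $\|Qy\|^2\le4\|y\|^2$ for all $y$. The eigenvalues $q_l$ of $QQ^\top$ therefore lie in $[0,4]$. Their sum is $\sum_{m\le n}1/m\le\log(en)$.

We linearize with an independent standard Gaussian vector $G$, as in [16]:
$$
\mathbb E\,e^{\|Q\zeta\|^2/16}=\mathbb E\,e^{\langle G,Q\zeta\rangle/\sqrt8}\le\mathbb E\,e^{\|Q^\top G\|^2/16}=\prod_l(1-q_l/8)^{-1/2}\le(en)^{1/8}.
$$
The last step uses $(1-u)^{-1/2}\le e^u$ on $[0,1/2]$.

Conditionally on the history before its match, each $Z_v$ is centered and 1-sub-Gaussian. The same linearization gives $\mathbb E[e^{Z_v^2/4}\mid\text{history}]\le\sqrt2$. There are fewer than $K$ matches, so successive conditioning proves the second claim. ∎

*Proof of Lemma 3.* Fix a best arm $i^\star$. Suppose that the rule outputs $b\notin\mathcal I_{\varepsilon_0}(\mu)$ when $N_b=m$ and $N_{i^\star}=m'$. Since $\Delta_b>\varepsilon_0$ and $t\ge\max\{m,m'\}$,
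$$
\big[(\bar X_{b,m}-\mu_b)-(\bar X_{i^\star,m'}-\mu_\star)\big]\sqrt{h(m,m')}\ge\sqrt{2\log(3Km^2m'^2/\delta)} .
$$
For fixed $(b,m,m')$, the left side is centered and 1-sub-Gaussian. This event therefore has probability at most $\delta/(3Km^2m'^2)$. Summing over $b,m,m'$ gives at most $\delta$, because $(\sum_{m\ge1}m^{-2})^2<3$. ∎
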